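\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\NP}{\mathsf{NP\text{-}SRPT}}
\newcommand{\ST}{\mathsf{SS\text{-}SRPT}}
\newcommand{\PO}{\mathsf{SRPT}_{1,N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the Price of Non-Preemptivity in Multitask Scheduling: Tight Response Time Bounds under Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean response time on a fixed number $N\ge2$ of machines when each job is a sequence of tasks, some of which cannot be interrupted. Jobs arrive in a Poisson stream, are i.i.d.\ with finite mean workload, and are revealed on arrival. Li showed that a non-preemptive variant of SRPT, called $\NP$, is optimal in heavy traffic if tasks are bounded and the workload $p$ satisfies $\E[p^2(\log p)^+]<\infty$. We determine how much non-preemptivity costs, allowing unbounded tasks and workloads of infinite variance. At loads $\rho\ge1-1/(8N)$, the least mean number of jobs achievable by stationary online policies exceeds that of preemptive SRPT on one machine of speed $N$ by $\Theta(1+B_\rho)$, where $B_\rho$ is an explicit integral. Under a tail condition on the tasks, the excess is $B_\rho+O(1)$, which identifies the optimal mean response time up to an additive constant independent of the load. Both bounds are attained by a new algorithm, $\ST$, which uses the load and the workload distribution to keep a safety stock of short jobs. A dichotomy follows. If the squared lengths of a job's non-preemptive tasks have a sum with finite mean, then $\ST$ is optimal in heavy traffic. Otherwise every stationary online policy has infinite mean response time at the loads above. We also prove that $\NP$ itself is optimal in heavy traffic whenever $\E[p^2]<\infty$, however jobs are divided into tasks.
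\end{abstract}

\section{Introduction}

The response time of a job is the time from its arrival to its completion, and its mean is a basic measure of a scheduler. On one machine with free preemption, the mean is minimized by \emph{Shortest Remaining Processing Time} (SRPT) \cite{schrage}. On several machines SRPT is no longer optimal \cite{leonardi,sek}. With Poisson arrivals and a moment condition on job sizes, however, it becomes optimal as the load $\rho$ tends to $1$ \cite{grosof,gittinsk}.

Many jobs cannot be interrupted at will. They consist of tasks, and some tasks must run to completion once started. Li \cite{li} studied this model and proposed $\NP$, which follows SRPT on all machines that are not committed to such a task. The main stochastic theorem of \cite{li} states that $\NP$ is optimal in heavy traffic if task sizes are bounded and the job workload $p$ satisfies $\E[p^2(\log p)^+]<\infty$. It rests on an additive bound of order $\eta\log\frac1{1-\rho}$ relative to SRPT on one fast machine, where $\eta$ is the longest non-preemptive task. Unbounded tasks are treated there when the mean residual workload is bounded and further tail conditions hold.

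These results give sufficient conditions and upper bounds. They do not say which part of the loss is unavoidable, or how long the tasks may be before every scheduler fails. We therefore ask:
\begin{center}
\textit{How much mean response time must be lost to non-preemptive tasks, and which algorithm loses no more than that?}
\end{center}

\subsection{Contributions}
We fix $N\ge2$ machines and a job distribution with finite mean workload. Arrivals are Poisson, a job is revealed on arrival, and its tasks run in a given order. Let $Q$ be the sum of the squared lengths of the non-preemptive tasks of a job. The \emph{gap} of a policy is its mean number of jobs minus that of preemptive SRPT on one machine of speed $N$. Our lower bounds apply to online policies in steady state.

\begin{itemize}
\item In Section~\ref{sec:algo} we introduce \emph{Safety-Stock SRPT} ($\ST$), whose parameters depend on the load and the workload distribution. In Section~\ref{sec:main} we prove our main result, Theorem~\ref{thm:main}. For $\rho\ge1-1/(8N)$, both the optimal gap and the gap of $\ST$ are $\Theta(1+B_\rho)$, where $B_\rho$ is the explicit \emph{blocking cost} \eqref{eq:B}. Under a tail condition on the tasks (Assumption~\ref{ass}), both equal $B_\rho+O(1)$.

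\item In Section~\ref{sec:ht} we replace the hypotheses of \cite{li} by one that is necessary and sufficient. If $\E[Q]<\infty$, then $\ST$ is optimal in heavy traffic. If $\E[Q]=\infty$, then the mean response time is infinite under every such policy once $\rho\ge1-1/(8N)$.

\item In the same section we show that the unmodified $\NP$ is optimal in heavy traffic whenever $\E[p^2]<\infty$, with no condition on the tasks. We also evaluate $B_\rho$. It is bounded for bounded tasks, so $\ST$ avoids the logarithm in the bound of \cite{li}. For fully non-preemptive Pareto jobs of index $\kappa>2$, the optimal gap is $\frac{1}{\kappa(\kappa-2)}\ln\frac1{1-\rho}+O(1)$.
\end{itemize}

\subsection{Analytical challenges and our approach}
A bound in terms of the longest task charges every job for the worst blocking that can occur. We instead write the gap exactly, as a sum over pairs formed by a machine and a job smaller than the one it serves. Each task then pays only for its own blocking. In heavy traffic, a machine that has been blocked for time $a$ leaves a backlog of about $a$, since work arrives at a rate close to $N$ and the other machines remove it at rate at most $N-1$. This gives the lower bound.

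To match it, the other $N-1$ machines must keep working on short jobs. Under $\NP$ a long job typically starts just as the short jobs run out, so a second long job may start soon afterwards. $\ST$ starts the first long job earlier, while a stock of short jobs is left to occupy the other machines. Longer jobs need a larger stock, but holding stock is itself a cost. The main work is to show that large stocks are rarely needed and very rarely exhausted, without any regularity of the workload distribution. We must also account for a brief shortage that starts a task lasting much longer.

\subsection{Related Work}
\paragraph{Multiserver SRPT and its variants}
Grosof, Scully and Harchol-Balter \cite{grosof} proved the first heavy-traffic optimality result for preemptive multiserver SRPT. The same authors \cite{gittinsk} obtained a gap of order $\log\frac1{1-\rho}$ for the preemptive Gittins policy, which includes SRPT. Hong and Scully \cite{hong} extended this to renewal arrivals and setup times. Wang and Grosof \cite{wang} gave lower bounds that improve on the single fast machine. Our Lemma~\ref{lem:identity} is a rearrangement of the WINE identity and the work decomposition law of \cite{gittinsk}. Our handling of arrivals during a task resembles that of setup times in \cite{hong}. Looking back to the last time when few small jobs were present, as in Lemma~\ref{lem:path}, is an idea from \cite{leonardi,grosof,li}.

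\paragraph{Non-preemptive scheduling}
The closest work is \cite{li}, which also bounds the competitive ratio of $\NP$. We consider only its stochastic model. For adversarial inputs, Geng et al.\ \cite{geng} show that non-preemptive shortest job first loses at most twice the largest job size per job. Constant gaps are known for multiserver queues with finitely many job classes \cite{gnm}, including a non-preemptive model \cite{glazebrook}. The observation that a long job overloads the remaining servers also underlies the moment conditions for first-come first-served queues in \cite{sv}.

\paragraph{Safety stocks}
Keeping work in reserve so that servers do not starve is a classical idea in the control of queueing networks \cite{bell,meyn}. Grosof and Hurtado-Lange \cite{sek} improve on multiserver SRPT by occasionally serving a large job to preserve parallelism. Xie et al.\ \cite{xie} balance groups of jobs of similar size in the generalized switch, assuming bounded sizes and free preemption.

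\subsection{Paper organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:algo} presents the algorithm and two general lemmas. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:ht} derives its heavy-traffic consequences, and Section~\ref{sec:con} concludes. Three proofs are given in the appendix.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Stochastic Model}
There are $N$ identical machines of unit speed. Jobs are i.i.d.\ and arrive in a Poisson process of rate $\lambda$. A job is a finite sequence of tasks, revealed on arrival and executed in the given order on one machine at a time. Each task is either preemptive or non-preemptive. The workload $p$ of a job is the total length of its tasks, and $0<\E[p]<\infty$. The $\ell$-th non-preemptive task has length $L_\ell$ and begins when the remaining workload is $b_\ell$. Put $Q=\sum_\ell L_\ell^2$. The tasks within a job may be arbitrarily dependent, and their distributions may have atoms.

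The load is $\rho=\lambda\E[p]/N<1$, and the job distribution stays fixed as $\rho$ varies. We choose the unit of time so that
\[
\E[p]=4N,\qquad\text{and hence}\qquad\lambda=\rho/4 .
\]
We write $\E[Y;A]=\E[Y\one_A]$ and $u\wedge v=\min(u,v)$.

\begin{definition}[Admissible policy]
A policy is admissible if it does not use future arrivals, changes its assignment finitely often in bounded intervals, and has a stationary regime with finitely many jobs present. It may randomize and may leave machines idle.
\end{definition}

Expectations refer to the stationary regime. Let $F^\pi$ be the response time and $n^\pi$ the number of jobs under $\pi$, so that $\E[n^\pi]=\lambda\E[F^\pi]$ by Little's law. The benchmark $\PO$ is fully preemptive SRPT on one machine of speed $N$. It is at least as good as any $N$-machine schedule, even an offline one \cite{schrage}. Write $\bar n_\rho$ for its mean number of jobs, and define the \emph{gap}
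\[
\Delta^\pi=\E[n^\pi]-\bar n_\rho=\lambda\big(\E[F^\pi]-\E[F^{\PO}]\big),\qquad
\Delta^*=\inf_{\pi\text{ admissible}}\Delta^\pi .
\]

\paragraph{Blocking cost}
For $0<r\le\infty$ let $c(r)=N-\lambda\E[p;p<r]$ be the capacity left by jobs smaller than $r$. This function is non-increasing and left-continuous, and $c(r)\ge\lambda\E[p;p\ge r]$. For $x>0$ and $0<X\le\infty$ put
\[
\Phi(x,X)=\int_x^\infty\frac{\dd r}{r^2c(r\wedge X)},\qquad
\Phi(X)=\Phi(1,X),\qquad K(x,X)=x\,\Phi(x,X).
\]

\begin{definition}[Blocking cost]
The blocking cost at load $\rho$ is
\begin{equation}\label{eq:B}
B_\rho=\lambda\,\E\Big[\sum_\ell\int_0^{L_\ell}a\,\Phi(b_\ell-a)\dd a\Big].
\end{equation}
\end{definition}

\begin{fact}\label{fact:K}
The function $K$ is non-decreasing in each argument, and $1/N\le K(x,X)\le1/c(X)$. Moreover $K(x,X)\le x\Phi(X)+2$, where the term $2$ can be dropped if $x\ge1$. For $z\ge1$,
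\begin{equation}\label{eq:split}
\frac1{z\,c(z\wedge X)}\le\Phi(X)\le\frac1{c(z)}+\one\{X>z\}\,\Phi(z,X).
\end{equation}
\end{fact}
\begin{proof}
The first sentence follows from $K(x,X)=\int_1^\infty u^{-2}c(xu\wedge X)^{-1}\dd u$. For the second, split the integral defining $\Phi(x,X)$ at $1$ and use $c(1)\ge N-\lambda\ge3/4$. For \eqref{eq:split}, split the integral defining $\Phi(X)$ at $z$.
\end{proof}

Since $\Phi(X)=K(1,X)$, the cost $B_\rho$ is finite exactly when $\E[Q]$ is finite.

\paragraph{State of a machine}
At time $t$, let $x_i$ be the remaining workload of job $i$. Let $X_j$ be the remaining workload of the job on machine $j$, with $X_j=\infty$ if the machine is idle. If the machine is running a non-preemptive task, let $a_j$ be the elapsed time of that task, and otherwise let $a_j=0$. Let $\nu_j$ and $A_j$ be the number and total workload of the jobs that arrived in $(t-a_j,t]$.

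\begin{fact}\label{fact:occ}
Under any admissible policy, for every measurable $f\ge0$ and $z>0$,
\begin{gather}
\E\sum_jf(X_j)=\lambda\int_0^\infty f(x)\Pb(p>x)\dd x+c(\infty)f(\infty),\label{eq:occ}\\
\E\sum_j\one\{X_j>z\}\Phi(z,X_j)=\frac1z,\qquad\E\sum_j\Phi(X_j)\le2,\label{eq:mass}\\
\E\sum_ja_j\Phi(X_j)=B_\rho,\qquad\E\sum_ja_j=\frac\lambda2\E[Q]\le NB_\rho.\label{eq:age}
\end{gather}
Consider also a non-negative function of $X_j$, $a_j$ and the arrivals in $(t-a_j,t]$. The expectation of its sum over $j$ is unchanged if those arrivals are replaced by an independent Poisson sample of duration $a_j$.
\end{fact}
\begin{proof}
By the generalized Little's law, a stationary mean of this kind equals $\lambda$ times the mean integral over the service of one job. This gives \eqref{eq:age}, where we also use $\Phi\ge1/N$. It gives \eqref{eq:occ} because the mean number of idle machines is $N-\lambda\E[p]=c(\infty)$.

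For $X>z$ we have $\Phi(z,X)=\int_z^X\frac{\dd r}{r^2c(r)}+\frac1{Xc(X)}$. By \eqref{eq:occ}, the first expression in \eqref{eq:mass} therefore equals
\[
\int_z^\infty\frac{c(\infty)+\lambda\E[(p-r)^+]+\lambda r\Pb(p>r)}{r^2c(r)}\dd r .
\]
The numerator is $c(r)$ for almost every $r$, so the integral is $1/z$. For the second claim, take $z=1$ and add at most $\lambda/c(1)\le1$ for the terms with $X_j\le1$.

Finally, write the last expectation as a mean over tasks. A task starts at a stopping time, at which $b_\ell$ and $L_\ell$ are known, and the later arrivals are independent of the past.
\end{proof}

\paragraph{Short jobs}
Let $\rho_0=1-1/(8N)$ and $y=\min\{x:\E[p;p\le x]\ge4N-2\}$. Then $y\ge2$, and for $\rho\ge\rho_0$,
\begin{equation}\label{eq:y}
c(y)\ge\tfrac12,\qquad c(r)\le\tfrac58\ \text{ for }r>y,\qquad
\lambda\E[(p-1)^+;p\le y]\ge N-\tfrac78 .
\end{equation}
Thus jobs with $p\le y$ are enough to overload $N-1$ machines. The letter $C$ denotes finite constants that depend only on $N$ and $y$.

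\section{$\ST$ Algorithm and Gap Analysis}\label{sec:algo}

Let $N\ge2$ and $\rho\ge\rho_0$. For $k\ge1$ define
\[
m_k=256Ny\,k^2,\qquad z_k=256Ny\,k^4,\qquad
r_k=\sup\{r:c(r)\ge2^{-k}c(z_k)\}.
\]
Then $y<m_k\le z_k\le r_k\le r_{k+1}$. Since $c(\infty)>0$, only finitely many $r_k$ are finite. Let $k^*\ge0$ be their number, and put $r_0=0$.

\begin{definition}[Stock jobs and alarms]
Job $i$ is a stock job while $p_i\le y$ and $x_i>1$. For $1\le k\le k^*$, alarm $k$ is on when
\[
H_k:=\sum_{i:\,p_i\le r_k}(x_i\wedge m_k)\le2Nm_k,
\]
where the sum is over the jobs present.
\end{definition}

\begin{definition}[$\ST$]
Decisions are made at arrivals and task completions, which we call epochs. At an epoch, machines in the middle of a non-preemptive task keep their jobs, and all other jobs return to the queue. The free machines then choose one after another. Each takes the queued job with the least remaining workload, breaking ties by arrival order, with one exception:
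\begin{quote}
If some alarm is on and the other $N-1$ machines already hold stock jobs, the machine ignores the stock jobs in the queue.
\end{quote}
A machine that finds no job to take stays idle until the next epoch.
\end{definition}

Without the exception this is $\NP$, which is defined for all $N\ge1$ and $\rho<1$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:stable}
$\ST$ and $\NP$ are admissible.
\end{lemma}

\subsection{A general identity for the gap}
Let $S_j$ consist of the jobs with remaining workload less than $X_j$, together with those on machines of lower index whose remaining workload equals $X_j$. The \emph{cost of machine $j$} is
\[
G_j=\sum_{i\in S_j}K(x_i,X_j).
\]

\begin{lemma}\label{lem:identity}
Every admissible policy satisfies $\Delta^\pi=\E\sum_jG_j$. Moreover,
\begin{equation}\label{eq:nbar}
\bar n_\rho=\int_0^\infty\frac{\lambda\E[(p\wedge r)^2]}{2r^2c(r)}\dd r<\infty .
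\end{equation}
\end{lemma}
\begin{proof}
We follow the method of \cite{gittinsk}. Let $W_r=\sum_ix_i\one\{x_i<r\}$ and $J_r=\#\{j:X_j\ge r\}$. The process $W_r$ decreases at rate $N-J_r$. It jumps by $p$ when a job with $p<r$ arrives. It jumps by $r$ at a \emph{passage}, when the remaining workload of a job falls below $r$. Passages occur at rate $\lambda\Pb(p\ge r)$, and we order simultaneous ones by machine index. Let $R_r$ be the expected sum, over the passages in a unit interval, of the value of $W_r$ just before the passage.

Rate conservation \cite{miyazawa} says that if a stationary process decreases at a finite mean rate, then it increases at the same mean rate. If $\E[W_r]<\infty$, we apply it to $W_r^2/2$ and use that Poisson arrivals see time averages:
\begin{equation}\label{eq:rcl}
c(r)\E[W_r]=\tfrac\lambda2\E[(p\wedge r)^2]+\E[J_rW_r]+rR_r .
\end{equation}
If $\E[W_r]=\infty$, we apply it to $\int_0^{W_r}(w\wedge m)\dd w$ instead. This bounds $c(r)\E[W_r\wedge m]$ by the right side of \eqref{eq:rcl} for every $m$, so both sides of \eqref{eq:rcl} are infinite.

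Each job contributes $1$ to $\int_0^\infty r^{-2}W_r\dd r$, so this integral is the number of jobs. Under $\PO$, the process $W_r$ decreases at rate $N$ whenever it is positive, and it is zero before each passage. The last two terms of \eqref{eq:rcl} then vanish, which gives \eqref{eq:nbar}. That integral is at most $\lambda\E[p]/c(\infty)$.

For a general policy, divide \eqref{eq:rcl} by $r^2c(r)$ and integrate. Jobs are served at unit speed, so in the last term the integral over passage levels becomes an integral over time. Hence
\[
\Delta^\pi=\E\sum_j\sum_{i\in S_j}x_i\Big(\int_{x_i}^{X_j}\frac{\dd r}{r^2c(r)}+\frac1{X_jc(X_j)}\Big)=\E\sum_jG_j.\qedhere
\]
\end{proof}

\subsection{A sample-path bound on the cost of a machine}

\begin{lemma}\label{lem:path}
Under $\ST$ or $\NP$, fix a machine $j$ and a time $t$ that is not an epoch. Write $X,a,A,\nu$ for $X_j,a_j,A_j,\nu_j$. One of the following cases holds, and under $\NP$ case (i) always holds.
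\begin{enumerate}
\item[(i)] At some time in $[t-a,t]$, at most $N-1$ jobs with $p<X$ are present. At most $N-1$ jobs of $S_j$ have $p\ge X$, and
\[
G_j\le\Phi(X)A+2\nu+\frac{N-1}{c(X)} .
\]
\item[(ii)] Some alarm $k$ is on at some time in $[t-a,t]$, and
\[
G_j\le\Phi(X)\big(A-(N-1)a\big)^++2\nu+2N(1+a)+4Nm_k\Phi(X).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call an epoch \emph{high} if at that epoch some free machine takes a job with remaining workload at least $X$ or stays idle. The epoch $s$ at which $j$ last chose is high. Let $\sigma\ge s$ be the last high epoch before $t$. If $a>0$, then $s=t-a$. If $a=0$, then $\sigma=s$ is the last epoch before $t$. In that case nothing arrives in $(\sigma,t]$, so an alarm or an upper bound on a job count that holds at $\sigma$ still holds at $t$.

Call a job of $S_j$ \emph{new} if it arrived after $\sigma$, and \emph{old} otherwise. No job with remaining workload at least $X$ is taken in $(\sigma,t]$. Hence every new job has $p<X$. Also, just after $\sigma$, every old job is either on a machine other than $j$ or waiting with remaining workload less than $X$. Let $U\le A$ be the remaining workload of the new jobs at $t$. By Fact~\ref{fact:K}, they contribute at most $\Phi(X)U+2\nu$ to $G_j$.

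Suppose that no job with remaining workload less than $X$ waits just after $\sigma$. Then at most $N-1$ jobs with $p<X$ are present at $\sigma$. There are at most $N-1$ old jobs, and each contributes at most $1/c(X)$. This is case (i).

Otherwise, the machine that made $\sigma$ high used the exception. So at $\sigma$ some alarm $k$ is on, the other $N-1$ machines hold stock jobs, and every waiting job with remaining workload less than $X$ is a stock job. The stock jobs at $\sigma$ have remaining workloads above $1$ that sum to at most $H_k\le2Nm_k$. By Fact~\ref{fact:K}, these jobs contribute at most $2Nm_k\Phi(X)$ at time $t$. There are two possibilities.
\begin{itemize}
\item If $X\le y$, there is at most one further old job. It contributes at most $1/c(y)\le2$. Also $\Phi(X)\le2$, so $\Phi(X)U\le\Phi(X)(A-(N-1)a)^++2(N-1)a$.
\item If $X>y$, machine $j$ held no stock job at $\sigma$, so it was $j$ that used the exception. Thus $\sigma=s$ and there is no further old job. If $a=0$, then $U=0$. If $a>0$, the other $N-1$ machines are busy throughout $(t-a,t]$. They serve only jobs that were stock jobs at $\sigma$ or arrived later. Hence $U\le A-(N-1)a+2Nm_k$.
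\end{itemize}
Both possibilities give case (ii).
\end{proof}

\section{Tight Response Time Bounds with Poisson Arrival}\label{sec:main}

The first part of our main theorem holds for every job distribution in the model. The second part uses the following condition.

\begin{assumption}\label{ass}
There are $\delta>0$ and $M<\infty$ such that, for all $r\ge1$,
\[
\E\Big[\sum_\ell L_\ell^{2+\delta};\,p\ge r\Big]\le Mr^M\,\E[p;\,p\ge r].
\]
\end{assumption}

The assumption implies $\E[Q]<\infty$. Each of the following is sufficient for it.
\begin{itemize}
\item The non-preemptive tasks are bounded.
\item For some $\kappa>2$ and $M'<\infty$, we have $\Pb(p\ge ur)\le M'u^{-\kappa}\Pb(p\ge r)$ for all $u,r\ge1$. The tasks are then arbitrary, since $\sum_\ell L_\ell^{2+\delta}\le p^{2+\delta}$ and we may take $\delta<\kappa-2$. This covers tails with upper Matuszewska index below $-2$.
\item For some $\delta>0$ we have $\E[\sum_\ell L_\ell^{2+\delta}]<\infty$, and $\Pb(p\ge r)$ decays no faster than some power of $r$. This allows workloads of infinite variance.
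\end{itemize}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\rho_0\le\rho<1$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $N$ and $y$, such that
\[
C^{-1}(1+B_\rho)\le\Delta^*\le\Delta^{\ST}\le C(1+B_\rho).
\]
\item[(b)] Under Assumption~\ref{ass} there is a constant $C'$, depending on $N$ and the job distribution but not on $\rho$, such that
\[
B_\rho-\tfrac\lambda2\E[Q]\le\Delta^*\le\Delta^{\ST}\le B_\rho+C' .
\]
In particular, the optimal mean response time over admissible policies is $\E[F^{\PO}]+B_\rho/\lambda+O(1)$, and $\ST$ attains it up to $O(1)$.
\end{enumerate}
\end{theorem}

\subsection{Shortages and alarms are rare}
Let $Z(u)$ be the sum of $(p-1)^+\one\{p\le y\}$ over the arrivals in an interval of length $u$. Put $\theta=1/(8Ny)$. The summands lie in $[0,y]$, and by \eqref{eq:y} their mean total per unit time lies in $[N-\frac78,N]$. The inequality $1-e^{-v}\ge v-v^2/2$ therefore gives
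\begin{equation}\label{eq:chernoff}
\E\big[e^{\theta((N-1)u-Z(u))}\big]\le\exp\Big(-\theta u\Big(\frac18-\frac{\theta yN}2\Big)\Big)=e^{-u/(128Ny)} .
\end{equation}
The \emph{shortage} $\cE_{k,z}$ is the event that the system contains at most $N-1$ jobs with $p\le r_k$ and at most $N-1$ jobs with $p<z$. The next two lemmas concern $\ST$ and are proved in the appendix.

\begin{lemma}\label{lem:short}
For $1\le k\le k^*$ and $z_k\le z<\infty$, we have $\Pb(\cE_{k,z})\le Cz\,c(z)\,e^{-2k^2}$.
\end{lemma}

\begin{lemma}\label{lem:alarm}
For $1\le k\le k^*$, we have $\Pb(\text{alarm $k$ is on})\le Cz_k\,c(z_k)\,2^{-k/(2N+1)}$.
\end{lemma}

If $\cE$ is a shortage or an alarm, then
\begin{equation}\label{eq:window}
\Pb(\cE\text{ holds at some time in }[0,\tau])\le2(\tau+1)\Pb(\cE).
\end{equation}
Indeed, once $\cE$ holds it persists until the next arrival. After the first time in $[0,\tau]$ at which it holds, it therefore lasts a further unit of time with probability at least $e^{-\lambda}\ge1/2$. The expected time in $[0,\tau+1]$ during which it holds is $(\tau+1)\Pb(\cE)$, and \eqref{eq:window} follows.

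\subsection{Average response time upper bound}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We may assume $B_\rho<\infty$. Assign each machine to a case of Lemma~\ref{lem:path}, and in case (ii) let $k_j$ be the alarm that the lemma provides. Put $T(u)=\E\sum_ja_j\one\{a_j>u\}$. Under Assumption~\ref{ass}, for $1\le z\le u$,
\begin{equation}\label{eq:T}
T(u)\le\lambda\E\sum_\ell L_\ell^2\one\{L_\ell>u\}
\le\lambda u^{-\delta}\E\Big[\sum_\ell L_\ell^{2+\delta};p\ge z\Big]
\le Mz^Mu^{-\delta}c(z).
\end{equation}

\paragraph{The leading term}
Let $A(a)$ be the work arriving in an interval of length $a$. It has mean $N\rho a$, and $A(a)\ge Z(a)$. Using $v^+\le e^{\theta v}/\theta$ and \eqref{eq:chernoff},
\[
\E\big[(A(a)-(N-1)a)^+\big]\le a+\E\big[((N-1)a-Z(a))^+\big]\le a+8Ny .
\]
In case (i) we use $A\le(A-(N-1)a)^++(N-1)a$. Lemmas~\ref{lem:identity} and~\ref{lem:path} and Fact~\ref{fact:occ} then give
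\begin{equation}\label{eq:master}
\Delta^{\ST}\le B_\rho+C\big(1+\lambda\E[Q]\big)+(N-1)\Sigma_1+4N\Sigma_2,
\end{equation}
where
\[
\Sigma_1=\E\sum_{j\text{ in case (i)}}\Big(a_j\Phi(X_j)+\frac1{c(X_j)}\Big),\qquad
\Sigma_2=\E\sum_{j\text{ in case (ii)}}m_{k_j}\Phi(X_j).
\]

\paragraph{The cost of shortages}
The intervals $I_k=(r_k,r_{k+1}]$, $0\le k\le k^*$, partition $(0,\infty]$. Put $\tau_k=2^{k^2+1}z_{k+1}$. For $X\in I_k$, the definition of $r_{k+1}$ and then \eqref{eq:split} give
\begin{equation}\label{eq:band}
\Phi(X)\le\frac1{c(X)}\le\frac{2^{k+1}}{c(z_{k+1})},\qquad\frac1{c(X)}\le\tau_k\Phi(X).
\end{equation}
We divide the terms of $\Sigma_1$ with $X_j\in I_k$ into four groups.

\emph{Group 1: $a_j>\tau_k$.} By \eqref{eq:band} each term is at most $2a_j\Phi(X_j)$. Summed over all $k$, these terms contribute at most $2B_\rho$. Under Assumption~\ref{ass}, \eqref{eq:band} and \eqref{eq:T} also bound their contribution by
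\[
\sum_{k\ge0}\frac{2^{k+2}\,T(\tau_k)}{c(z_{k+1})}\le M\sum_{k\ge0}2^{k+2}z_{k+1}^M\tau_k^{-\delta},
\]
which is finite and independent of $\rho$.

\emph{Group 2: $k=0$ and $a_j\le\tau_0$.} Each term is at most $2\tau_0\Phi(X_j)$. By \eqref{eq:mass} the contribution is at most $4\tau_0$.

\emph{Group 3: $k\ge1$, $a_j\le\tau_k$ and $X_j>z_{k+1}$.} Each term is at most $2\tau_k/c(X_j)\le2^{k+2}\tau_k/c(z_{k+1})$. It occurs only if $\cE_{k,z_{k+1}}$ holds at some time in $[t-\tau_k,t]$. By \eqref{eq:window} and Lemma~\ref{lem:short}, the contribution is at most $C2^k\tau_k^2z_{k+1}e^{-2k^2}$.

\emph{Group 4: $k\ge1$, $a_j\le\tau_k$ and $X_j\le z_{k+1}$.} This group is empty unless $r_k<z_{k+1}$. Each term is again at most $2\tau_k/c(X_j)$. Average over $t\in[0,1]$ and change variables from time to remaining workload. The contribution is then at most
\[
2\tau_k\int_{r_k}^{z_{k+1}}\frac{\E[\psi(r)]}{c(r)}\dd r,
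\]
where $\psi(r)$ counts the pairs $(j,t)$ in this group for which $t\in[0,1]$ is not an epoch and $X_j(t)=r$.

Different pairs involve different jobs. Consider a pair $(j,t)$ with the latest time. Since $r>1$, the jobs of all earlier pairs are still present at $t$. They lie in $S_j$ and have $p\ge r$, so by Lemma~\ref{lem:path}(i) there are at most $N-1$ of them. At most $N$ pairs share the time $t$, so $\psi(r)\le2N$. Moreover $\psi(r)=0$ unless $\cE_{k,r}$ holds at some time in $[-\tau_k,1]$. Hence $\E[\psi(r)]\le C\tau_k\,r\,c(r)e^{-2k^2}$, and the contribution is at most $C\tau_k^2z_{k+1}^2e^{-2k^2}$.

Since $\tau_k^2e^{-2k^2}=4z_{k+1}^2(4/e^2)^{k^2}$, the bounds for Groups 3 and 4 are summable over $k$. Thus $\Sigma_1\le C+2B_\rho$ in general, and $\Sigma_1$ is bounded uniformly in $\rho$ under Assumption~\ref{ass}.

\paragraph{The cost of holding stock}
Put $u_k=z_k2^{k/(4N+2)}$. Consider first the terms of $\Sigma_2$ with $k_j=k$ and $a_j\le u_k$. They occur only if alarm $k$ is on at some time in $[t-u_k,t]$. Apply \eqref{eq:split} with $z=z_k$, and then \eqref{eq:mass}, \eqref{eq:window} and Lemma~\ref{lem:alarm}. Summed over $k$, these terms contribute at most
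\[
\sum_{k=1}^{k^*}m_k\Big(\frac{2N(u_k+1)\Pb(\text{alarm $k$ is on})}{c(z_k)}+\frac1{z_k}\Big)
\le C\sum_{k\ge1}\big(k^{10}2^{-k/(4N+2)}+k^{-2}\big)\le C .
\]
The remaining terms have $a_j>u_{k_j}\ge m_{k_j}$, so they contribute at most $B_\rho$. Under Assumption~\ref{ass}, \eqref{eq:split}, \eqref{eq:mass} and \eqref{eq:T} also bound their contribution by
\[
\sum_{k\ge1}m_k\Big(\frac{T(u_k)}{c(z_k)}+\frac1{z_k}\Big)\le\sum_{k\ge1}\big(Mm_kz_k^Mu_k^{-\delta}+k^{-2}\big)<\infty .
\]
Thus $\Sigma_2\le C+B_\rho$ in general, and $\Sigma_2$ is bounded uniformly in $\rho$ under Assumption~\ref{ass}.

\paragraph{Combining the bounds}
Substitute these estimates into \eqref{eq:master}. For (a), use $\lambda\E[Q]\le2NB_\rho$ from \eqref{eq:age}. For (b), use $\E[Q]<\infty$.
\end{proof}

\subsection{Average response time lower bound}

\begin{proposition}\label{prop:lower}
Let $N\ge1$ and let $\pi$ be admissible. If $\E[Q]<\infty$, then $\Delta^\pi\ge B_\rho-\frac\lambda2\E[Q]$. If $\rho\ge\rho_0$, then, whether or not $\E[Q]$ is finite,
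\[
\Delta^\pi\ge\max\Big\{\frac3{8y}\big(B_\rho-2Ny\big),\ \rho-\frac1N\Big\}.
\]
\end{proposition}
\begin{proof}
Exchanging the sum and the integral in the definition of $G_j$ gives
\[
G_j\ge\int_1^\infty\frac{W_{r\wedge X_j}}{r^2c(r\wedge X_j)}\dd r .
\]
The jobs that arrived in $(t-a_j,t]$ have had at most $N-1$ machines available. So $W_z$ is at least the positive part of the workload of those with $p<z$, less $(N-1)a_j$. Work from jobs with $p<z$ arrives at mean rate $N-c(z)$. Fact~\ref{fact:occ} and Jensen's inequality now give
\begin{equation}\label{eq:lower}
\Delta^\pi\ge\E\sum_ja_j\int_1^\infty\frac{(1-c(r\wedge X_j))^+}{r^2c(r\wedge X_j)}\dd r .
\end{equation}
The integral is at least $\Phi(X_j)-1$. With \eqref{eq:age} this proves the first claim.

Let $\rho\ge\rho_0$. If $X_j>y$, then \eqref{eq:y} and the monotonicity of $K$ show that the integral in \eqref{eq:lower} is at least $\frac38\Phi(y,X_j)\ge\frac3{8y}\Phi(X_j)$. If $X_j\le y$, then $\Phi(X_j)\le2$. A job is served for at most $y$ time units in this range, and $a_j\le p$ throughout. These terms therefore make up at most $2\lambda y\E[p]\le2Ny$ of $B_\rho$. This proves the first bound in the maximum.

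Finally, all busy machines but at most one have $S_j\ne\emptyset$, and hence $G_j\ge1/N$. The mean number of busy machines is $N\rho$, so $\Delta^\pi\ge(N\rho-1)/N$.
\end{proof}

For $N\ge2$ and $\rho\ge\rho_0$ we have $\rho-1/N\ge1/3$. Proposition~\ref{prop:lower} then gives $1+B_\rho\le(3+6Ny+8y/3)\Delta^\pi$. This completes the proof of Theorem~\ref{thm:main}.

\section{Asymptotic Optimality Beyond Finite Task Size}\label{sec:ht}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:dich}
Let $N\ge2$. If $\E[Q]<\infty$, then
\[
\lim_{\rho\to1}\frac{\E[F^{\ST}]}{\E[F^{\PO}]}=1,
\]
so $\ST$ is optimal in heavy traffic. If $\E[Q]=\infty$, then $\E[F^\pi]=\infty$ for every admissible $\pi$ and every $\rho\in[\rho_0,1)$.
\end{theorem}

We first compare the blocking cost with the benchmark.

\begin{lemma}\label{lem:small}
Let $N\ge1$. Then $\bar n_\rho\ge\frac12\ln\frac1{1-\rho}$. If $\E[Q]<\infty$, then $B_\rho=o(\bar n_\rho)$ as $\rho\to1$.
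\end{lemma}
\begin{proof}
A logarithmic lower bound for SRPT is known \cite{who}, and it also follows quickly from \eqref{eq:nbar}. Write $c(p+)$ for the right limit. Since $\E[(p\wedge r)^2]\ge\E[p^2;p<r]$,
\[
\bar n_\rho\ge\frac\lambda2\E\Big[\frac p{c(p+)}\Big]\ge\frac12\int_{c(\infty)}^N\frac{\dd u}u=\frac12\ln\frac1{1-\rho}.
\]
Next, $B_\rho\le\frac\lambda2\E[Q\Phi(p)]$. Restricting \eqref{eq:nbar} to $r\ge1$ gives $\bar n_\rho\ge\frac\lambda2\E[(p\wedge1)^2]\Phi(\infty)$. So $\lambda\Phi(x)/\bar n_\rho$ is bounded uniformly in $x$ and $\rho$. Also $\lambda\Phi(x)\le\lambda/c(x)\le1/\E[p;p\ge x]$. This bound does not depend on $\rho$, and it is finite for almost every $x$ under the law of $p$. Hence $\lambda\Phi(p)/\bar n_\rho\to0$ almost surely, and dominated convergence proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The ratio equals $1+\Delta^{\ST}/\bar n_\rho$. If $\E[Q]<\infty$, it tends to $1$ by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:small}. If $\E[Q]=\infty$, then $B_\rho=\infty$ and Proposition~\ref{prop:lower} applies.
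\end{proof}

\subsection{Optimality of $\NP$ with unbounded tasks}

\begin{theorem}\label{thm:np}
For $N\ge1$ and $\rho<1$,
\[
\Delta^{\NP}\le NB_\rho+\lambda^2\E[Q]+(N-1)(1+\Gamma_\rho),\qquad
\Gamma_\rho:=\int_0^\infty\frac{\lambda\Pb(p>r)}{c(r)}\dd r\le\ln\frac1{1-\rho}.
\]
If $\E[Q]<\infty$ and $r^2\Pb(p>r)/\E[(p\wedge r)^2]\to0$ as $r\to\infty$, then $\E[F^{\NP}]/\E[F^{\PO}]\to1$ as $\rho\to1$. Both conditions hold whenever $\E[p^2]<\infty$.
\end{theorem}
\begin{proof}
Take expectations in Lemma~\ref{lem:path}(i) and use Fact~\ref{fact:occ}. The three terms give $N\rho B_\rho$, $\lambda^2\E[Q]$ and $(N-1)(1+\Gamma_\rho)$. To bound $\Gamma_\rho$, note that $c(r)\ge N-\lambda\E[p\wedge r]$ and that the right side has derivative $-\lambda\Pb(p>r)$.

Now assume the two conditions and fix $\varepsilon>0$. For $r$ beyond some $R\ge1$ that does not depend on $\rho$, the integrand of $\Gamma_\rho$ is at most $\varepsilon$ times that of \eqref{eq:nbar}. For all $r$ it is at most $1\wedge(1/r)$, because $c(1)\ge\lambda$ and $c(r)\ge\lambda r\Pb(p>r)$. Thus $\Gamma_\rho\le1+\ln R+\varepsilon\bar n_\rho$, and Lemma~\ref{lem:small} gives $\Delta^{\NP}=o(\bar n_\rho)$.

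Finally, if $\E[p^2]<\infty$, then $\E[Q]\le\E[p^2]$ and $r^2\Pb(p>r)\to0$.
\end{proof}

For $N=1$, Theorem~\ref{thm:np} and Proposition~\ref{prop:lower} show that $\E[Q]<\infty$ alone puts both $\Delta^*$ and $\Delta^{\NP}$ within $\frac\lambda2\E[Q]$ of $B_\rho$.

\subsection{Evaluating the blocking cost}

\begin{corollary}
Let $N\ge2$ and $\rho\to1$.
\begin{enumerate}
\item[(a)] If every non-preemptive task has length at most $\eta$, then $B_\rho\le2\eta$. If $\E[(p-x)^+]\le r_{\max}\Pb(p>x)$ for all $x\ge0$, as in Assumption~1 of \cite{li}, then $B_\rho\le2r_{\max}$. In either case $\E[F^{\ST}]=\E[F^{\PO}]+O(1)$.
\item[(b)] Suppose each job is a single non-preemptive task, and $\Pb(p>r)=(x_0/r)^\kappa$ for $r\ge x_0$, with $\kappa>2$. Then both $\Delta^*$ and $\Delta^{\ST}$ equal
\[
\frac1{\kappa(\kappa-2)}\ln\frac1{1-\rho}+O(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The first bound follows from $a_j\le\eta$ and \eqref{eq:mass}. For the second, the elapsed time of a task is at most the service that its job has received. Hence $B_\rho\le\lambda\int_0^\infty\E[(p-x)^+]\Phi(x)\dd x$, which is at most $2r_{\max}$ by \eqref{eq:occ} and \eqref{eq:mass}. Now apply Theorem~\ref{thm:main}(a).

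(b) Here $B_\rho$ equals the integral just displayed. The range $x<1$ contributes $O(1)$. For $x\ge1$, substitute $\Phi(x)=\int_1^x\frac{\dd r}{r^2c(r)}+\frac1{xc(x)}$ to obtain
\[
B_\rho=\int_1^\infty\frac{\lambda\E[(p^2-r^2)^+]}{2r^2c(r)}\dd r+O(1).
\]
The range $r\le x_0$ contributes $O(1)$. For $r>x_0$ we have $\frac12\E[(p^2-r^2)^+]=r^2\Pb(p>r)/(\kappa-2)$ and $c'(r)=-\lambda\kappa\Pb(p>r)$. The integrand is therefore $-c'(r)/(\kappa(\kappa-2)c(r))$, and $c$ decreases from $N$ to $N(1-\rho)$. Assumption~\ref{ass} holds, so Theorem~\ref{thm:main}(b) applies.
\end{proof}

\subsection{Discussions}
The constants in Theorem~\ref{thm:main} are large, and our estimates let them grow exponentially in $N$. The results thus describe a fixed system as its load increases. $\ST$ needs the load and the distribution of $p$, but not the distribution of the tasks. $\NP$ needs none of these, and we make no claim about its optimality for $N\ge2$ outside the conditions of Theorem~\ref{thm:np}. If the tasks of a job form a precedence graph and run one at a time, our upper bounds apply once a topological order is fixed for each job. The lower bounds then hold among policies that use that order.

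\section{Conclusion}\label{sec:con}
For Poisson arrivals on $N\ge2$ machines at high load, one explicit quantity $B_\rho$ governs the price of non-preemptive tasks. The optimal gap among admissible policies is $\Theta(1+B_\rho)$ for every job distribution with finite mean, and $B_\rho+O(1)$ under Assumption~\ref{ass}. $\ST$ attains both bounds. It follows that an admissible policy can match one fast preemptive machine in heavy traffic exactly when $\E[Q]<\infty$.

\appendix

\section*{Proof of Lemma~\ref{lem:stable}}
Neither policy uses future arrivals, and a bounded interval contains finitely many epochs. The system regenerates whenever it empties, so it suffices to show that the regeneration cycle has finite mean \cite{asmussen}.

Start from the empty state. The expected work done by time $t$ is at most $N\rho t$. Hence some machine is idle for an expected time of at least $(1-\rho)t$. Choose $b$ with $\lambda\E[(p-b)^+]\le(1-\rho)/2$. The expected time during which some job with remaining workload above $b$ is in service is then at most $(1-\rho)t/2$.

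When a machine is idle, either no job waits, or some alarm $k$ is on and the waiting work is at most $2Nm_k$. There are finitely many alarms. So there is a constant $w$ such that the total work is at most $w$ for an expected time of at least $(1-\rho)t/2$.

A non-empty system always has a busy machine. From a state with work at most $w$, the system is therefore empty $w$ time units later with probability at least $e^{-\lambda w}$. Thus the expected long-run fraction of time spent empty is positive. Each empty period has mean $1/\lambda$, so the cycle has finite mean. \qed

\section*{Proofs of Lemmas~\ref{lem:short} and~\ref{lem:alarm}}
We observe the stationary system at time $0$ and look backwards. For a class $\cC$ of jobs, let $Y_\cC(u)$ be $Nu$ minus the workload of the class-$\cC$ jobs that arrived in $[-u,0]$. Put $V_\cC=-\inf_{u\ge0}Y_\cC(u)$. Under any schedule, the remaining workload of class $\cC$ at time $0$ is at least $V_\cC$.

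The variable $V_\cC$ is the stationary workload of an $\mathsf M/\mathsf G/1$ queue of speed $N$. The Pollaczek--Khinchine formula \cite{asmussen} states that, for $q>0$,
\begin{equation}\label{eq:pk}
\E\big[e^{-V_\cC/q}\big]=\frac{c_\cC}{c_\cC+d_\cC(q)},\qquad
c_\cC=N-\lambda\E[p;\cC],\qquad d_\cC(q)=\lambda\E[p\,\varphi(p/q);\cC].
\end{equation}
Here $\varphi(v)=\int_0^1(1-e^{-vs})\dd s$. This function is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1/e$, so $\varphi(v)\ge(v\wedge1)/e$. If $\cC$ contains all jobs with $p\le y$ and $w\ge y$, then $d_\cC(w)\ge\lambda\E[p^2;p\le y]/(ew)\ge\lambda(4N-2)^2/(ew)\ge1/(ew)$. Hence
\begin{equation}\label{eq:low}
\Pb(V_\cC\le w)\le e\,\E\big[e^{-V_\cC/w}\big]\le e^2w\,c_\cC .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Suppose that $\cE_{k,z}$ holds at time $0$. Then $H_k\le(N-1)m_k$ at that time. The process $H_k$ jumps only upwards and decreases at rate at most $N$. So alarm $k$ is on throughout $[-m_k,0]$.

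During this interval, at most $N-1$ machines at a time run stock jobs that arrived in $(-m_k,0]$. Otherwise the last of the $N$ machines to choose would have violated the exception rule. A job with $p\le y$ receives its first $(p-1)^+$ units of service as a stock job, and at most $N-1$ such jobs are unfinished at time $0$. The arrivals in $(-m_k,0]$ therefore satisfy
\[
Z(m_k)\le(N-1)m_k+(N-1)y .
\]
By \eqref{eq:chernoff}, this has probability at most $e^{\theta(N-1)y}e^{-2k^2}\le2e^{-2k^2}$.

In addition, the remaining workload of the class $\cC=\{p<z\}$ at time $-m_k$ is at most $(N-1)z+Nm_k\le2Nz$. So the version of $V_\cC$ defined at time $-m_k$ is at most $2Nz$. This event depends only on the arrivals up to time $-m_k$, and by \eqref{eq:low} it has probability at most $2e^2Nz\,c(z)$. The two events are independent, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
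Put $z=z_k$ and $\gamma=2^{-k/(2N+1)}$. Order jobs by workload, breaking ties by independent uniform marks that are used only in this proof. The spare capacity $c_\cC$ then varies continuously over the initial segments $\cC$ of this order. Since $c(r_k+)\le\gamma^{2N+1}c(z)$, there are initial segments
\[
\{p<z\}=\cC_0\subset\cC_1\subset\dots\subset\cC_{2N+1}\subseteq\{p\le r_k\}
\]
with spare capacities $c_i=\gamma^ic(z)$. We write $V_i,Y_i,d_i$ for the corresponding quantities. Choose $q_i\ge z$ such that jobs in $\cC_{i-1}$ have $p\le q_i$ and all other jobs have $p\ge q_i$.

\paragraph{Finding a layer without large jobs}
Suppose that alarm $k$ is on. Among the jobs with $p\le r_k$, at most $2N$ have remaining workload above $m_k$. Call these jobs \emph{large}. The others have total remaining workload at most $2Nm_k\le2Nz$. One of the $2N+1$ layers $\cC_i\setminus\cC_{i-1}$ contains no large job. For that $i$,
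\[
V_0\le w:=4Nz\qquad\text{and}\qquad V_i\le w_i:=4Nq_i .
\]
Let $P_i$ be the probability that both inequalities hold. It suffices to show $P_i\le C\gamma z\,c(z)$ for each $i$.

\paragraph{Separating the two inequalities}
The process $Y_0$ has positive drift and no upward jumps. It therefore hits each level $v\ge0$ at a finite stopping time. Let $h(v)$ be the probability that $Y_0\ge-w$ up to that time. The strong Markov property gives
\[
\Pb(V_0\le w)=h(v)\,\Pb(V_0\le w+v)\ge h(v)\,\Pb(V_0\le v).
\]
At the same stopping time $Y_i\le Y_0=v$, so likewise $P_i\le h(v)\,\Pb(V_i\le w_i+v)$. Together these give
\[
P_i\,\Pb(V_0\le v)\le\Pb(V_0\le w)\,\Pb(V_i\le w_i+v).
\]
Integrating against $q_i^{-1}e^{-v/q_i}\dd v$ yields
\begin{equation}\label{eq:Pi}
P_i\le\Pb(V_0\le w)\,e^{4N}\,\frac{\E[e^{-V_i/q_i}]}{\E[e^{-V_0/q_i}]} .
\end{equation}

\paragraph{Bounding the ratio}
Evaluate $d_0$ and $d_i$ at $q_i$. Jobs in layer $i$ have $p\ge q_i$, so $d_i\ge d_0+(c_{i-1}-c_i)/e$. Hence
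\[
c_i+d_i\ge d_0+\frac{c_{i-1}}e\ge\frac{c_{i-1}}{e\,c_0}\,(c_0+d_0).
\]
By \eqref{eq:pk}, the ratio in \eqref{eq:Pi} is at most $e\,c_i/c_{i-1}=e\gamma$. By \eqref{eq:low}, $\Pb(V_0\le w)\le4e^2Nz\,c(z)$. Thus $P_i\le C\gamma z\,c(z)$, as required.
\end{proof}

\end{document}
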